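# The Communication Cost of Weight Divergence in Convex Federated Learning with Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. traced the poor accuracy of federated learning on label-skewed data to *weight divergence*, the distance from the model that centralized SGD would have trained. They bounded it for FedAvg through the earth mover's distance (EMD) between label distributions. We ask how much communication *any* algorithm needs to make it small.

Consider $\lambda$-smooth convex losses with $d$ weights, trained for $T$ steps of size $\eta\le 1/(4\lambda)$, and put $N=\mathrm{EMD}\cdot\eta\lambda T$. When $d\gtrsim N\gg1$, every protocol needs $\Omega(dN)$ bits in the worst case to bring the divergence below a small constant times the accumulated gradient noise. The same holds for estimating the expected weights, and even one expected logit costs $\Omega(dN/\log N)$ bits. For a fixed number of clients and the usual tuning of $\eta$, we match the first bound up to a logarithm. Full-batch gradient descent needs only $\tilde O(d\sqrt N)$ bits at constant accuracy, so the cost comes from the noise of SGD. Finally, for one-class clients and $d\gtrsim(\eta\lambda T)^2$, the lower bound on weight divergence survives a shared dataset as large as a small constant fraction of all the examples that SGD consumes.

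## 1 Introduction

Federated learning trains one model on data that stay with the clients. Its standard algorithm, FedAvg [2], saves communication by taking many local steps between synchronizations. The hope is to end up with the model that centralized training would have given.

The theory of communication in this setting has concentrated on a different goal, a small loss. Lower bounds in bits go back to Tsitsiklis and Luo [3] and were extended to many machines by Korhonen and Alistarh [4]. They amount to logarithmically many model transmissions per machine. Arjevani and Shamir [5] and Woodworth *et al.* [6] proved lower bounds on rounds for algorithms whose iterates are restricted to certain spans. Drift correction [7] and analyses under similar Hessians [8] give upper bounds. For smooth convex losses, acceleration attains the loss guarantee of $T$ gradient steps in about $\sqrt{\eta\lambda T}$ rounds, so no lower bound for that goal can be larger.

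The loss does not determine the model, however. Gradient noise influences which of many minimizers SGD selects [9], and large-batch training is tuned to imitate small-batch SGD [10]. Zhao *et al.* [1] compared the weights directly. They bounded the weight divergence of FedAvg in terms of EMD, for exact gradients, and proposed a small shared dataset as a remedy. This leaves open whether the divergence is a defect of FedAvg or a price that every algorithm pays. Parallel-in-time methods (see [11]) can follow a stochastic trajectory in fewer rounds, but they process many iterates per round and do not save bits.

In Section 3 we show that the price is unavoidable, already for two clients and smooth convex losses in high dimension. Getting well below the noise level of SGD takes $\Omega(d\cdot\mathrm{EMD}\cdot\eta\lambda T)$ bits in the worst case, whatever the number of rounds and the local computation. To our knowledge, this is the first lower bound on the bits that an arbitrary protocol needs to reproduce SGD. In Section 4 we give a protocol that matches it up to a logarithm, for a fixed number of clients and the usual step size. We also show that noise-free training is quadratically cheaper, and that data sharing does not remove the barrier for one-class clients.

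## 2 Federated Protocols on Non-IID Data

### 2.1 Setup

We use the label-skew model of [1]. Examples of class $i$ have law $\mathcal D_i$. Client $k\in[K]$ has label distribution $p^{(k)}$, and the population distribution $p$ is a weighted average of these. We assume
$$\sum_i|p^{(k)}_i-p_i|\le\mathrm{EMD}\le2\qquad\text{for every }k.$$
As in the analysis of [1], generalization error is ignored. A client knows $\mathcal D_i$ exactly if it holds class $i$, that is, if $p_i^{(k)}>0$.

The loss $f(w;z)$ is convex and $\lambda$-smooth in $w\in\mathbb R^d$. The population loss $\ell$ has a minimizer $w^*$ with
$$\|w^*\|\le r,\qquad \mathbb E_{z\sim\mathcal D_i}\|\nabla f(w^*;z)\|^2\le\sigma^2\quad\text{for every class }i.$$
Centralized SGD starts at $w_0=0$ and performs $w_{t+1}=w_t-\eta\nabla\ell_t(w_t)$. Here $\ell_t$ is the average loss of $B$ fresh population examples, and $\eta\lambda\le1/4$. Define
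$$\nu=\eta\sigma\sqrt{T/B},\qquad D=\sqrt{r^2+\nu^2},\qquad N=\mathrm{EMD}\cdot\eta\lambda T.$$
We call $\nu$ the *noise level*. The usual tuning of $\eta$ makes $\nu=r$. The root mean square of $\|w_T\|$ is $O(D)$, by (5) below.

An *instance* is a choice of loss and distributions that satisfies these assumptions. The loss, the label distributions and the parameters are public. In a *protocol*, clients post prefix-free binary messages that everyone sees. They may use any number of rounds, unlimited computation, and public and private randomness. The server outputs $\hat w$ from the messages and the public randomness. The *cost* is the expected number of bits, maximized over instances.

The *weight divergence* is
$$\mathrm{WD}=\inf\big(\mathbb E\|\hat w-w_T\|^2\big)^{1/2},$$
where the infimum is over all couplings of $\hat w$ and $w_T$. A protocol therefore need not reproduce any particular order of examples. With IID data, one client can run SGD alone and send the result, so any further cost is due to label skew.

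### 2.2 Summary of Results

Table 1 takes $r=\nu$, a fixed $K\ge2$, large $N$, and error $\varepsilon\nu$ for a small constant $\varepsilon$. Tildes hide logarithmic factors.

**Table 1.** Worst-case cost in bits. The lower bounds need $d\gtrsim N$, or $d\gtrsim N^2$ in the last row.

| Target | Lower bound | Upper bound |
|---|---|---|
| Full-batch gradient descent | – | $\tilde O(d\sqrt N)$ |
| SGD | $\Omega(dN)$ | $\tilde O(dN)$ |
| Expected weights of SGD | $\Omega(dN)$ | $\tilde O(dN)$ |
| One expected logit of SGD | $\Omega(dN/\log N)$ | $\tilde O(dN)$ |
| SGD, with $\mathrm{EMD}=1$ and $cBT$ shared examples | $\Omega(dN)$ | $\tilde O(dN)$ |

The upper bounds for expectations follow by averaging $O(\varepsilon^{-2})$ independent runs of the protocol in Section 4. Throughout, $c$ is a sufficiently small absolute constant and $C_0$ a sufficiently large one.

## 3 Weight Divergence under Limited Communication

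### 3.1 Illustration

Most of the weights in our hard instance form a workspace, which weight decay keeps near zero. The others form a memory. From time to time, a noisy gradient from a common class excites an index $i$. A class held only by client 1 then pulls the workspace toward a codeword for that client's $i$-th secret, a string of $\Omega(d)$ bits. A class held only by client 2 responds by writing one bit to the memory. This bit depends on both clients' secrets. The workspace then decays and can be used again.

One such episode takes about $1/(\mathrm{EMD}\cdot\eta\lambda)$ steps, so SGD performs about $N$ of them. A protocol must pay $\Omega(d)$ bits for each. The noise has mean zero, and full-batch gradient descent never moves.

Exponentially large sets of nearly orthogonal vectors were used to build convex losses by Feldman [12]. Schliserman *et al.* [13] combined them with weights that act as memory. Those constructions concern generalization.

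### 3.2 Mathematical Demonstration

**Theorem 3.1.** *Let $\sigma>0$, $r\ge0$, $B\ge1$, $N\ge C_0$ and $d\ge C_0N$. For every two-client protocol of cost at most $c\,dN$, there is an instance on which*
$$\mathrm{WD}\ge c\nu\qquad\text{and}\qquad\mathbb E\|\hat w-\mathbb Ew_T\|\ge c\nu.$$

Nearly the same cost is needed for a single number, the expected logit of a linear predictor at one fixed input.

**Theorem 3.2.** *Under the same conditions there is a unit vector $e$, depending only on the parameters, with the following property. A two-client protocol that on every instance estimates $\mathbb E\langle e,w_T\rangle$ within $c\nu$, with probability at least $0.9$, has cost at least $c\,dN/\log N$.*

The proofs are in Appendices A.1–A.4. Both theorems extend to $K>2$ by duplicating a client. We add three remarks.

**Remark 3.3.** A method that sends $O(d)$ bits per round needs $\Omega(N)$ rounds to reach divergence $c\nu$. On average it can cover only $O(1/(\mathrm{EMD}\cdot\eta\lambda))$ centralized steps per round. This applies to FedAvg at fixed precision, with any form of momentum, drift correction or compression.

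**Remark 3.4.** The bound on $\|\hat w-\mathbb Ew_T\|$ shows that the systematic part of SGD's output is expensive. The difficulty is not confined to its random fluctuations.

**Remark 3.5.** In the hard instance, $w_0$ already minimizes every client's expected loss, so a warm-up model with small loss is no protection. Also $\mathbb E\|w_T\|^2\le2\nu^2$. The divergence is thus a constant fraction of the norm of the SGD weights, which is the normalization used in [1].

## 4 Proposed Solution

### 4.1 Motivation

Call a class *remote* if client 1 does not hold it. Remote classes have population mass $\tau\le\mathrm{EMD}/2$. Split the minibatch loss as $\ell_t=\phi_t+\psi_t$, where $\psi_t$ collects the remote examples, and let $\phi,\psi$ be the expectations. Client 1 can sample $\phi_t$ by itself. The function $\psi$ is only $\tau\lambda$-smooth, so it should suffice to consult it about once in $1/(\tau\eta\lambda)$ steps.

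### 4.2 A Matching Protocol

Labels are drawn from $p$ with public randomness. Each example is drawn by a fixed holder of its class, which is client 1 whenever possible. Client 1 maintains the model and sends it at the end. Given $\varepsilon\in(0,1/2]$, it uses the first rule that applies.

**(a)** If $\tau=0$ or $\eta\lambda/B\ge\varepsilon^2$, run SGD exactly. Communicate only on steps that contain a remote example.

**(b)** If $\tau\ge\varepsilon^2$, split time into blocks of $H=\lceil\varepsilon^2/(\eta\lambda)\rceil$ steps. Evaluate all gradients of a block at its starting point. This is the linear scaling rule [10].

**(c)** Otherwise, compute a warm-up model $\bar w$ by $\lceil\tau\eta\lambda T\rceil$ proximal gradient steps of size $1/(\tau\lambda)$, using gradients of $\psi$ and the proximal map of $\phi$. Then start from $\hat w_0=0$ and iterate
$$\hat w_{t+1}=\hat w_t-\eta\Big[\nabla\phi_t(\hat w_t)+\nabla\psi(\bar w)+\frac{I_t}{\pi}\big(\nabla\psi(\hat w_t)-\nabla\psi(\bar w)\big)\Big].$$
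The $I_t$ are independent Bernoulli variables with mean $\pi=\tau\eta\lambda/\varepsilon^2$. Only steps with $I_t=1$ need communication. The correction is a control variate as in [7, 14].

**Theorem 4.1.** *On every instance, the protocol achieves $\mathrm{WD}=O(\varepsilon D)$ in $O(1+N/\varepsilon^4)$ expected rounds. In a round, each client sends $O\big(d\log\frac{KBT}{\varepsilon\eta\lambda}\big)$ bits in expectation.*

For comparison, classical tools give a much smaller cost for the noise-free dynamics analyzed in [1].

**Proposition 4.2.** *On every instance, the $T$-th iterate of full-batch gradient descent on $\ell$ can be computed within $O(\varepsilon D)$ in $\tilde O(\sqrt N/\varepsilon+1/\varepsilon^2)$ rounds, with $\tilde O(d)$ bits per client per round.*

The proofs are in Appendices A.5 and A.6.

### 4.3 Limits of the Data-sharing Strategy

Now give everyone $S$ independent population examples, free of charge. The law of $\hat w$ includes their randomness. If $S\ge BT$, the server can run SGD itself and obtain $\mathrm{WD}=0$. A constant factor below this size, the full lower bound still holds.

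**Theorem 4.3.** *Let $\sigma>0$, $\eta\lambda T\ge C_0$, $d\ge C_0(\eta\lambda T)^2$ and $S\le cBT$. Consider two clients with one class each and equal weights, so that $\mathrm{EMD}=1$. For every protocol with $S$ shared examples and cost at most $c\,d\,\eta\lambda T$, there is an instance with $\mathrm{WD}\ge c\nu$.*

The proof is in Appendix A.7.

**Remark 4.4.** The loss in this proof has the form $F(w)-\langle z,w\rangle$, with $F$ public and $z$ centered in each class. The two clients therefore have the *same expected loss*. Every heterogeneity measure based on their expected gradients or Hessians is zero.

## 5 Conclusion

For smooth convex losses in high dimension, EMD has an operational meaning. With a fixed number of clients and the usual step size, reproducing centralized SGD to a small fraction of its noise level costs $\tilde\Theta(\mathrm{EMD}\cdot\eta\lambda)$ bits per weight per step in the worst case.

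Our hard losses are specially built and have rare large gradients. In Section 3, one example takes $\Theta(dN)$ bits to describe, while in Section 4.3 it takes $O(d)$. We prove no lower bound for logistic regression or for a specific network, and nothing here contradicts the accuracy gains from data sharing observed in [1]. The optimal dependence on $\varepsilon$ and $K$ remains open. So does the effect of shared data on the cost of the *expected* weights.

## A Appendix

### A.1 Two tools

A *key* is an element of $[n]\times\{0,1\}^b$. A public random *code* assigns to each key $a$ an independent uniform vector $v_a\in\{\pm m^{-1/2}\}^m$. Strings $a_1,\dots,a_n\in\{0,1\}^b$ *select* the keys $(i,a_i)$. Write $v_i$ for their codewords and $V=[v_1,\dots,v_n]$. The strings are *good* if
$$\|V^\top V-I\|\le\xi,\qquad|\langle v_a,u\rangle|\le\xi\|u\|\quad\text{for all unselected }a\text{ and }u\in\operatorname{range}V.\tag{1}$$

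**Lemma A.1.** *For $\xi\in(0,0.1]$ there is $c_\xi>0$ such that, if $n,b\le c_\xi m$, any fixed strings are good with probability at least $1-3e^{-c_\xi m}$.*

*Proof.* The first condition is the standard singular value bound for a matrix of independent signs [15, Theorem 4.6.1]. For the second, condition on $V$ and take a $\frac12$-net of the unit sphere of its range, of size at most $5^n$. Hoeffding's inequality and a union bound give failure probability at most $n2^b5^ne^{-m\xi^2/8}$. ∎

Put $\chi(a,a')=(-1)^{\langle a,a'\rangle}$. The next lemma is an entropy version of the inner product argument of [16].

**Lemma A.2.** *Let two clients hold independent uniform strings $a_1,\dots,a_n$ and $a_1',\dots,a_n'$ in $\{0,1\}^b$. Let $\Pi$ consist of the public randomness and the messages of a protocol that sends $Q$ bits in expectation. There are nonnegative functions $\delta_i,\delta_j'$ of $\Pi$ with $\mathbb E\sum_i(\delta_i+\delta_i')\le Q$ and*
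$$\big|\mathbb E[\chi(a_i,a_j')\mid\Pi]\big|\le\frac4b(\delta_i+\delta_j'+3)\qquad\text{for all }i,j.$$

*Proof.* Let $\delta_i$ be $b$ minus the entropy, in bits, of $a_i$ given the observed value of $\Pi$. Define $\delta'_j$ likewise. By subadditivity of entropy, their expected sum is at most the mutual information between the inputs and $\Pi$, which is at most $Q$.

Given $\Pi$, the two clients' inputs remain independent. If $P$ is the conditional law of $a_i$, then $\delta_i=\sum_aP(a)\log_2(2^bP(a))$, and the negative terms sum to at least $-1$. So the strings with $P(a)>2^{-3b/4}$ have mass at most $4(\delta_i+1)/b$. The rest of $P$ has Euclidean norm at most $2^{-3b/8}$. The same holds for $a_j'$. The matrix $\chi$ has operator norm $2^{b/2}$, so the two remaining parts contribute at most $2^{-b/4}\le4/b$. ∎

### A.2 The hard instance

Fix a sufficiently small absolute constant $\theta$. Constants hidden in expressions such as $O(\theta)$ do not depend on $\theta$. Set
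$$\rho=\min(\mathrm{EMD},\tfrac12),\quad\gamma=\theta^2\eta\lambda,\quad h=\gamma\rho/2,\quad\xi=\theta^2,\quad W=\lceil\theta/h\rceil.$$
Let $n$ be the largest power of two not exceeding $\theta^2hT$. Put $q=n/(10T)$, $m=d-3n$ and $b=\lfloor c_\xi m\rfloor$. Then $n=\Theta(N)$ and $b=\Theta(d)$, Lemma A.1 applies, and
$$\theta\le hW\le2\theta,\qquad\theta^2h/20\le q\le\theta^2h/10,\qquad2W+1\le T/2.\tag{2}$$

Client 1 holds good strings $a_1,\dots,a_n$. Client 2 holds a *table* $J$ that maps keys to $[2n]$. Write $J_i=J(i,a_i)$. The weights are $w=(x,u,y)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{2n}$. Define the closed convex set
$$\mathcal K=\{(u,y):\ \|u\|\le3,\ \ \langle v_a,u\rangle\le y_{J(a)}+3\xi\ \text{ for all keys }a\}.$$

There are three classes, numbered $0,1,2$. The clients have equal weights and label distributions $(1-\rho,\rho,0)$ and $(1-\rho,0,\rho)$. Each is at distance $\rho\le\mathrm{EMD}$ from $p$. The loss is
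$$\eta f(w;z)=\frac h2\big(\|x\|^2+\|u\|^2\big)+\begin{cases}-B\langle z,x\rangle&\text{in class }0,\\ \frac\gamma2\|u-Vx\|^2&\text{in class }1,\\ \frac\gamma2\operatorname{dist}((u,y),\mathcal K)^2&\text{in class }2.\end{cases}$$
The only example of class 1 is the list of strings, and the only example of class 2 is the table. In class 0, $z$ is either zero or a *kick*, uniform on $\{\pm e_1,\dots,\pm e_n\}$. Its law is chosen so that a population example is a kick with probability $q/B$.

These losses are convex, and $\eta f$ is $4\gamma$-smooth, so $f$ is $\lambda$-smooth. The origin minimizes the expected loss of each class. We may take $\sigma^2=2qB/\eta^2$, which gives $\nu^2=n/5$. The rescaling $f(w)\mapsto s^2f(w/s)$ yields any other value of $\sigma$.

**Lemma A.3.** *The memory $y$ always stays in $[0,3]^{2n}$ and vanishes outside $\{J_1,\dots,J_n\}$. Moreover, $\mathbb E\,y_{T,J_i}\ge c_1$ for all $i$, where $c_1>0$ is an absolute constant.*

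*Proof.* Let $A_t$ and $A_t'$ be $\gamma$ times the fractions of classes 1 and 2 in batch $t$. Both have mean $h$ and variance at most $\gamma h$. If $(u',y')$ is the projection of $(u,y)$ onto $\mathcal K$, one step reads
$$\begin{aligned}x^+&=(1-h)x+A_tV^\top(u-Vx)+(\text{sum of kicks}),\\u^+&=(1-h)u+A_t(Vx-u)+A_t'(u'-u),\\y^+&=y+A_t'(y'-y).\end{aligned}$$

*Step 1: only selected keys act.* Suppose that $u\in\operatorname{range}V$ and $y\ge0$. Project onto the larger set defined by the ball and the $n$ selected constraints. The origin is strictly feasible, so there are nonnegative multipliers $\mu_0$ and $\mu=(\mu_1,\dots,\mu_n)$ with
$$u-u'=\mu_0u'+V\mu,\qquad y'-y=\sum_i\mu_ie_{J_i}.$$
Thus $u'\in\operatorname{range}V$ and $y'\ge y$. By (1), this point satisfies all unselected constraints, so it is the projection onto $\mathcal K$. If $y_j'>y_j$, then a constraint involving $y_j'$ is tight, and $y_j'\le3$. Induction proves the first claim and shows that $y$ is nondecreasing.

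Since $(0,y)\in\mathcal K$, we have $\|u'\|\le\|u\|$ and $\|(u',y')-(u,y)\|\le\|u\|$. Hence $\|\mu\|\le\|y'-y\|\le\|u\|$. If $\|u\|<3$, then $\mu_0=0$, and (1) gives
$$\langle v_i,u\rangle-\mu_i-3\xi\le\langle v_i,u'\rangle\le y'_{J_i}+3\xi.$$
As $\mu_i\le y'_{J_i}-y_{J_i}$, we obtain
$$2(y'_{J_i}-y_{J_i})\ge\langle v_i,u\rangle-y_{J_i}-6\xi.\tag{3}$$

*Step 2: the workspace clears.* Let $R_t=\|(x_t,u_t)\|$ and
$$g=\tfrac{A_t}2\|u-Vx\|^2+\tfrac{A'_t}2\operatorname{dist}((u,y),\mathcal K)^2.$$
The map $w\mapsto w-\nabla g(w)/(1-h)$ is nonexpansive and fixes $(0,0,y_t)$. Apart from kicks, $(x^+,u^+)$ is $1-h$ times the $(x,u)$ part of this map. Therefore
$$R_{t+1}\le(1-h)R_t+\#\{\text{kicks in batch }t\},\qquad\mathbb ER_t\le q/h\le\theta^2/10.\tag{4}$$

*Step 3: isolated episodes occur.* Fix $i$. For $t<T/2$, let $E_t$ be the event that all of the following hold:

1. Batch $t$ has exactly one kick, and it is $+e_i$.
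2. No other batch has the kick $+e_i$.
3. $R_t\le\theta^2$.
4. The next $2W$ batches have no kick.
5. In each of the next two windows of $W$ steps, both $\sum A_s$ and $\sum A_s'$ lie in $[\theta/2,3\theta]$.

Condition 1 has probability at least $q/(4n)$ and is independent of the others. By (2), (4), and the Markov and Chebyshev inequalities, conditions 2–5 fail with probabilities at most $1/20$, $1/10$, $O(\theta^3)$ and $32\gamma/\theta=O(\theta)$. So $\Pr(E_t)\ge q/(8n)$. These events are disjoint, so one of them occurs with probability at least $qT/(16n)=1/160$.

*Step 4: an episode writes to memory.* On $E_t$, we have $(x_{t+1},u_{t+1})=(e_i,0)+O(\theta^2)$. During the next $2W$ steps, $R_s\le2$, and each step moves the weights by $O(h+A_s+A_s')$. Hence $x_s=e_i+O(\theta)$ and $\|u_s\|=O(\theta)$. Substituting into the update gives
$$u_{s+1}-u_s=A_sv_i+O\big(\theta(h+A_s+A_s')\big).$$
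Throughout the second window, therefore,
$$\langle v_i,u_s\rangle-6\xi\ge\theta/2-O(\theta^2)\ge\theta/3.$$
Either $y_{J_i}$ exceeds $\theta/6$ at some point, or by (3) it grows by at least $(\theta/12)\sum A_s'\ge\theta^2/24$. So $c_1=\theta^2/3840$ works. ∎

### A.3 Proof of Theorem 3.1

Draw the code with public randomness, and give the clients uniform strings $a_i$ and $a_i'$. Identify $[2n]$ with $[n]\times\{\pm1\}$. Client 2 uses the table $J(i,a)=(i,\chi(a,a_i'))$. Client 1 announces whether its strings are good. If they are, the clients run the given protocol, whose cost we call $Q$. Otherwise the output is zero.

Write $\chi_i=\chi(a_i,a_i')$, let $\bar y$ be $y$ clipped to $[0,3]^{2n}$, and define
$$Z(w)=\sum_i\chi_i(\bar y_{i,+}-\bar y_{i,-}).$$
This function is $\sqrt{2n}$-Lipschitz. On every good instance, Lemma A.3 gives $\mathbb EZ(w_T)=Z(\mathbb Ew_T)\ge c_1n$.

The output $\hat w$ is a function of $\Pi$. Averaging also over the code and the strings, Lemma A.2 gives
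$$\mathbb EZ(\hat w)\le3\,\mathbb E\sum_i\big|\mathbb E[\chi_i\mid\Pi]\big|\le\frac{12(Q+1+3n)}b\le\frac{c_1n}4$$
when $Q\le c\,dN$. The strings are good with probability at least $1/2$, so some good instance has $\mathbb EZ(\hat w)\le c_1n/2$. On that instance, both $\mathrm{WD}$ and $\mathbb E\|\hat w-\mathbb Ew_T\|$ are at least $c_1n/(2\sqrt{2n})=\Omega(\nu)$. ∎

### A.4 Proof of Theorem 3.2

Choose $e$ so that $\langle e,w\rangle=(2n)^{-1/2}\sum_jy_j$. If $J_1,\dots,J_n$ take $\mathsf D$ distinct values, Lemma A.3 gives
$$c_1\mathsf D\le\sqrt{2n}\;\mathbb E\langle e,w_T\rangle\le3\mathsf D.$$
An estimate within $c\nu$ therefore distinguishes $\mathsf D\ge n/5$ from $\mathsf D\le\alpha n$, where $\alpha=c_1/30$. We first show that this requires reading many symbols $J_i$, by the moment-matching method of [17, 18].

**Lemma A.4.** *There are two exchangeable laws on $[n]^n$ under which, respectively, $\mathsf D\ge n/5$ and $\mathsf D\le\alpha n$ with probability $1-o(1)$. The laws of their first $\Omega(n/\log n)$ symbols are within $o(1)$ in total variation.*

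*Proof.* Let $M=2/\alpha$ and $L=2\log_2n$. Let $x_0,\dots,x_L$ be the extremal points of the degree-$L$ Chebyshev polynomial on $[M,M(L^2+1)]$. Lagrange interpolation gives weights $\omega_k$ with $P(1)=\sum_k\omega_kP(x_k)$ whenever $\deg P\le L$. Their signs alternate. Applying this identity to the Chebyshev polynomial gives
$$\sum_k|\omega_k|\le\cosh\big(L\operatorname{arccosh}(1+2/L^2)\big)\le\cosh2<4.$$
Thus $\Sigma:=\sum_k\omega_k^+=1+\sum_k\omega_k^-\le5/2$.

Define two laws for a variable $U$. The first puts mass $1/\Sigma$ at $1$ and mass $\omega_k^-/(\Sigma x_k)$ at $x_k$. The second puts mass $\omega_k^+/(\Sigma x_k)$ at $x_k$. Both put the remaining mass at zero. They have mean one and the same first $L$ moments. Under the first, $\Pr(U=1)\ge2/5$. Under the second, $\Pr(U\neq0)\le\alpha/2$.

Draw $U_1,\dots,U_n$ independently, and then draw symbols independently with probabilities proportional to the $U_j$. With probability $1-o(1)$, we have $\sum_jU_j=(1+o(1))n$. Under the second law, at most $\alpha n$ of the $U_j$ are nonzero with probability $1-o(1)$. Under the first, the conditional mean of $\mathsf D$ is at least $(\frac25(1-e^{-1})-o(1))n>n/4$ with probability $1-o(1)$. The bounded differences inequality then gives $\mathsf D\ge n/5$.

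Now draw a Poisson number of symbols, with mean $\sum_jU_j/(40ML)$. The symbol counts are independent Poisson mixtures whose parameters are at most $L/20$. Expand the Poisson probabilities as power series and cancel the matching moments. For each count, the two laws then differ in total variation by at most
$$\sum_{j>L}\frac{(L/10)^j}{j!}\le2^{-L}=n^{-2}.$$
Given the counts, the order of the symbols is uniform, so the two sequences are within $1/n$ in total variation. With probability $1-o(1)$ they have length at least $n/(80ML)$. ∎

By exchangeability, even an adaptive algorithm must read $\Omega(n/\log n)$ symbols.

*From symbols to bits.* Let $l=\log_2n$. By the Gilbert–Varshamov bound, there is a rank-$l$ matrix $G\in\mathbb F_2^{l\times4l}$ that generates a code of distance at least $l/2$. Represent each symbol as $G\zeta$ with $\zeta\in\mathbb F_2^{4l}$. Let $\Phi$ be the resulting promise problem on $4ln$ bits.

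If $\zeta$ is a uniform preimage of its symbol, any set of fewer than $l/2$ of its bits is uniform, whatever the symbol. Bit queries can thus be answered with fair coins until a block receives its $\lceil l/2\rceil$-th query. Only then must its symbol be read. Hence $\Phi$ needs $\Omega(l\cdot n/\log n)=\Omega(n)$ randomized queries at error $1/3$.

*From queries to communication.* We use the following case of the lifting theorem of [19].

> Let a promise problem on $n'$ bits need $R$ randomized queries at error $1/3$. Replace each input bit by the inner product modulo 2 of two $b'$-bit strings, one held by each party. If $b'$ is at least a sufficiently large constant times $\log n'$, the resulting problem needs $\Omega((R-O(1))b')$ bits of public-coin communication at error $1/4$.

Take $b'=\lfloor b/(4l)\rfloor$ and cut each of $a_i,a_i'$ into $4l$ pieces of length $b'$, setting leftover bits to zero. Let $J(i,a)$ be $G$ applied to the vector of inner products of corresponding pieces of $a$ and $a_i'$.

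For any inputs, a public random code makes client 1's strings good with probability $1-o(1)$. So a protocol of cost $Q$ as in the theorem, stopped after $20Q$ bits, solves the lifted problem with error at most $0.15+o(1)$. Therefore $Q=\Omega(nb')=\Omega(dN/\log N)$. ∎

### A.5 Proof of Theorem 4.1

Let $\Delta(w)=\ell(w)-\ell(w^*)$ and $\Delta_t=\mathbb E\Delta(w_t)$. A convex $\lambda'$-smooth function $F$ satisfies
$$\begin{aligned}\|\nabla F(w)-\nabla F(w')\|^2&\le\lambda'\langle\nabla F(w)-\nabla F(w'),w-w'\rangle,\\\|\nabla F(w)-\nabla F(w^*)\|^2&\le2\lambda'\big[F(w)-F(w^*)-\langle\nabla F(w^*),w-w^*\rangle\big].\end{aligned}$$
The first inequality is cocoercivity. The second gives $\mathbb E\|\nabla\ell_t(w)\|^2\le4\lambda\Delta(w)+2\sigma^2/B$. Expanding $\|w_{t+1}-w^*\|^2$ and summing, we get, for $s\le T$,
$$\mathbb E\|w_s-w^*\|^2+\eta\sum_{t<s}\Delta_t\le r^2+2\nu^2\le2D^2.\tag{5}$$
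Couple the protocol with SGD through the examples, and put $\mathsf e_t=\hat w_t-w_t$. We first assume that real vectors can be sent.

*Rule (a).* The simulation is exact. The expected number of steps with a remote example is at most $\tau BT\le N/\varepsilon^2$.

*Rule (b).* In a block $I$ starting at $s$, put $g_t=\nabla\ell_t(\hat w_s)-\nabla\ell_t(w_t)$. Cocoercivity and Young's inequality give
$$\langle g_t,\mathsf e_s\rangle\ge\frac{\|g_t\|^2}{2\lambda}-\frac\lambda2\|w_t-w_s\|^2.$$
Since $\eta\lambda H\le1$, the error at the end of the block satisfies
$$\Big\|\mathsf e_s-\eta\sum_{t\in I}g_t\Big\|^2\le\|\mathsf e_s\|^2+\eta\lambda\sum_{t\in I}\|w_t-w_s\|^2.$$
Splitting $w_t-w_s$ into its martingale and drift parts gives
$$\mathbb E\|w_t-w_s\|^2\le\sum_{j\in I}(6\eta\Delta_j+4\eta^2\sigma^2/B).$$
The term $t=s$ vanishes, and $\eta\lambda(H-1)\le\varepsilon^2$. By (5), $\mathbb E\|\mathsf e_T\|^2\le16\varepsilon^2D^2$. The number of blocks is at most $1+\eta\lambda T/\varepsilon^2\le1+N/\varepsilon^4$.

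*Rule (c).* After $j$ proximal gradient steps, the excess loss is at most $\tau\lambda r^2/(2j)$ [20, Theorem 3.1]. So $\eta T\Delta(\bar w)\le r^2/2$.

The update is a gradient step on a random convex function $\ell_t'$, whose smoothness is at most $\lambda+\varepsilon^2/\eta\le1/(2\eta)$. The difference
$$\zeta_t=\nabla\ell_t'(w_t)-\nabla\ell_t(w_t)=\Big(\frac{I_t}\pi-1\Big)\big(\nabla\psi(w_t)-\nabla\psi(\bar w)\big)+\big(\nabla\psi(w_t)-\nabla\psi_t(w_t)\big)$$
is a sum of two terms that are independent and centered given the past. Therefore
$$\mathbb E\|\zeta_t\|^2\le\frac{4\tau\lambda}\pi\big(\Delta_t+\Delta(\bar w)\big)+\frac{4\lambda\Delta_t+2\tau\sigma^2}B.$$
With $g_t=\nabla\ell_t'(\hat w_t)-\nabla\ell_t'(w_t)$, we have $\mathsf e_{t+1}=\mathsf e_t-\eta g_t-\eta\zeta_t$ and $\langle g_t,\mathsf e_t\rangle\ge2\eta\|g_t\|^2$. Hence
$$\mathbb E\|\mathsf e_{t+1}\|^2\le\mathbb E\|\mathsf e_t\|^2+2\eta^2\mathbb E\|\zeta_t\|^2.$$
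Under rule (c), both $\tau$ and $\eta\lambda/B$ are less than $\varepsilon^2$. Summing and using (5) gives $\mathbb E\|\mathsf e_T\|^2=O(\varepsilon^2D^2)$. The expected number of rounds is $O(1+N+\pi T)=O(1+N/\varepsilon^2)$.

*Finite precision.* Clients send gradients multiplied by $\eta$ under rules (a) and (b), and by $1/(\tau\lambda)$ under rule (c). Round each transmitted vector to the grid $\kappa d^{-1/2}\mathbb Z^d$, where $\kappa=\varepsilon D/(KT^2)$.

Each reply is a 1-Lipschitz function of the broadcast point and enters an update with coefficient at most one. All updates are nonexpansive, so rounding moves the iterates by $O(KT\kappa)=O(\varepsilon D/T)$. The rounded warm-up model $\bar w'$ satisfies $\Delta(\bar w')\le2\Delta(\bar w)+\lambda\|\bar w'-\bar w\|^2$. Thus $\eta T\Delta(\bar w')=O(D^2)$, which is all that was used.

A self-delimiting integer code sends a rounded vector $v$ in $O(d\log(2+\|v\|/\kappa))$ bits. Every transmitted vector has expected norm $O(T\sqrt B\,D/(\eta\lambda))$. Jensen's inequality gives the stated message length. ∎

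### A.6 Proof of Proposition 4.2

Let $\tilde w_t$ be the gradient descent iterates and put $\beta=\varepsilon^2/\log(2T)$. Perform the first $s_0=\min(T,\lceil1/\beta\rceil)$ steps directly. From time $s$, jump ahead by $H=\min(\lfloor\beta s\rfloor,T-s)$ steps with the implicit update
$$\hat w_{s+H}=\hat w_s-\eta Hg,\qquad g=\nabla\ell(\hat w_{s+H}).$$
Interpolate linearly between jumps.

Gradient descent satisfies $\|\nabla\ell(\tilde w_t)\|=O(r/(\eta t))$ [21]. Along implicit updates, the gradient norm does not increase, and it is at most the initial distance to $w^*$ divided by the total step size [22]. Use the first fact when $s+H\le2s_0$ and the second otherwise. This gives $\|g\|=O(r/(\eta(s+H)))$.

For $s\le t<s+H$, let $g_t=g-\nabla\ell(\tilde w_t)$. The error is
$$\mathsf e_t=\hat w_t-\tilde w_t=(\hat w_{s+H}-\tilde w_t)+\eta(s+H-t)g,$$
and $\mathsf e_{t+1}=\mathsf e_t-\eta g_t$. Cocoercivity gives
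$$\|\mathsf e_{t+1}\|^2\le\|\mathsf e_t\|^2+2\eta^2H\|g_t\|\|g\|\le\|\mathsf e_t\|^2+O(\beta r^2/t).$$
So $\|\mathsf e_T\|=O(\varepsilon r)$.

A jump minimizes $\phi+\psi+\|\cdot-\hat w_s\|^2/(2\eta H)$. Apply accelerated proximal gradient descent, with client 1 computing the proximal map of $\phi$. The remaining part has condition number $\varkappa=1+\tau\lambda\eta H$. The method converges at rate $1-\varkappa^{-1/2}$ and amplifies gradient errors by at most a polynomial in $\varkappa$ [23, Proposition 4]. Thus $\tilde O(\sqrt\varkappa)$ rounds with $\tilde O(d)$-bit messages give accuracy $\varepsilon D/T$. Exact steps and jumps are nonexpansive, so these errors add up to $O(\varepsilon D)$.

There are $\tilde O(\varepsilon^{-2})$ jumps, and their lengths sum to at most $T$. By Cauchy–Schwarz, the total number of rounds is $\tilde O(\varepsilon^{-2}+\sqrt N/\varepsilon)$. ∎

### A.7 Proof of Theorem 4.3

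*The instance.* Put $h=\theta^2\eta\lambda$, and define $\xi,W,n,q$ as in Appendix A.2, so that (2) holds. The weights are $u=(u^1,u^2)\in\mathbb R^{2m}$ and a memory $y$. The memory has coordinates $y_{ij\pm}$, $y_{i\bullet}$ and $y_{\bullet j}$ for $i,j\in[n]$. Take $m=\lfloor d/2\rfloor-n^2-n$ and $b=\lfloor c_\xi m\rfloor=\Theta(d)$, leaving one coordinate unused if $d$ is odd.

The clients hold good strings $a_i$ and $a_j'$, with codewords $v_i$ and $v_j'$. Write $\chi_{ij}=\chi(a_i,a_j')$. Let $\mathcal K$ be the public convex set defined by $\|u^1\|,\|u^2\|\le5/4$ and
$$\langle v_{(i,a)},u^1\rangle+\langle v_{(j,a')},u^2\rangle\le\tfrac32+y_{ij\,\chi(a,a')}+y_{i\bullet}+y_{\bullet j}\qquad\text{for all }i,j,a,a'.$$
The loss is
$$\eta f(w;z)=\frac h2\|u\|^2+\frac h2\operatorname{dist}(w,\mathcal K)^2-B\langle z,u\rangle.$$
In each class, $z$ is a kick with probability $q/B$ and is zero otherwise. Kicks are uniform on $\{(\pm v_i,0)\}$ in class 1 and on $\{(0,\pm v_j')\}$ in class 2. The loss is convex and $\lambda$-smooth, and we may take $w^*=0$ and $\nu^2=qT=n/10$. Other values of $\sigma$ follow by rescaling.

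*Invariants.* We claim that $y\ge0$ and that each half of $u$ lies in the span of the codewords kicked into it so far. By (1), every other codeword has a projection of norm at most $2\xi$ onto that span.

Project onto the set defined by the two balls and the constraints whose two keys have both been kicked. As in Step 1 of Lemma A.3, this preserves the spans and does not decrease $y$. Every omitted constraint holds, because its left side is at most $\frac54(1+2\xi)<\frac32$. So this is the projection onto $\mathcal K$, and the claim follows by induction.

Only memory coordinates that appear in the retained constraints can grow. In particular, $y_{ij,-\chi_{ij}}=0$. The multiplier formula shows that $y_{i\bullet}$ and $y_{\bullet j}$ equal the row and column sums of $(y_{ij\pm})$. A tight constraint bounds each of them by $\frac52-\frac32=1$. Hence $(y_{ij\pm})$ stays in the convex set $\mathcal M$ of nonnegative arrays whose row and column sums are at most one. The bound (4) holds for $R_t=\|u_t\|$, with the same proof.

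*Episodes.* Fix $i$. For $t<T/2$, $t<t'\le t+W$ and $j\in[n]$, consider the event that all of the following hold:

1. Batches $t$ and $t'$ each have exactly one kick, namely $(v_i,0)$ and $(0,v_j')$.
2. Neither of these two kicks occurs, with either sign, in another batch.
3. $\|u_t\|\le\theta^2$.
4. No other batch between $t$ and $t+2W$ has a kick.

As before, each such event has probability at least $\frac12(q/(8n))^2$. For fixed $i$ they are disjoint. Their union therefore has probability at least
$$\frac T2\cdot Wn\cdot\frac12\Big(\frac q{8n}\Big)^2=\frac{qW}{2560}=\Omega(\theta^3).$$

On such an event, $y_{ij\pm}$, $y_{i\bullet}$ and $y_{\bullet j}$ vanish at time $t$. Apart from the two kicks, the weights move by $O(\theta)$ during the episode. For the $W$ steps after $t'$, we thus have $u=(v_i,v_j')+O(\theta)$, and the constraint of this pair of keys is violated by $\frac12+O(\theta)$.

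The normal of that constraint has squared norm $5$. Projecting onto its half-space gives $u'=\frac9{10}(v_i,v_j')+O(\theta)$, which satisfies all other constraints. So $y_{ij\chi_{ij}}$ gains at least $h/11$ per step and reaches $\theta/11$. Summing over $i$,
$$\mathbb E\sum_{i,j}y_{T,ij\chi_{ij}}^2\ge c_2n$$
for an absolute constant $c_2>0$.

*Communication.* Give the clients uniform strings and a public random code. They announce whether their strings are good, and the output is zero unless both lists are.

The clients can generate the shared dataset themselves. Public randomness chooses each example's class, whether it is a kick, and its index and sign. For each kick, the owner posts the corresponding $b$-bit string. Together with a protocol of cost $Q$, this takes
$$Q'\le Q+2+\frac{Sqb}B=Q+2+\frac S{10BT}\,nb$$
bits in expectation.

Let $\bar y$ be the projection of $(y_{ij\pm})$ onto $\mathcal M$, and put
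$$Z(w)=\sum_{i,j}\chi_{ij}(\bar y_{ij+}^2-\bar y_{ij-}^2).$$
Points of $\mathcal M$ have norm at most $\sqrt n$, so $Z$ is $2\sqrt n$-Lipschitz. On good instances, $\mathbb EZ(w_T)\ge c_2n$. For the protocol's output, Lemma A.2 and the row and column bounds give
$$\mathbb EZ(\hat w)\le\frac4b\,\mathbb E\sum_{i,j}(\delta_i+\delta_j'+3)(\bar y_{ij+}+\bar y_{ij-})\le\frac{4(Q'+3n)}b\le\frac{c_2n}4,$$
provided that $Q\le c\,d\,\eta\lambda T$ and $S\le cBT$. Both lists are good with probability at least $1/2$, so some good instance has $\mathbb EZ(\hat w)\le c_2n/2$. On that instance, $\mathrm{WD}\ge c_2\sqrt n/4=\Omega(\nu)$. ∎
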